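\documentclass[letterpaper,10pt,journal,final,twocolumn]{IEEEtran}

\usepackage{amssymb,amsmath}
\usepackage[noadjust,compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\sr}{^\star}
\newcommand{\T}{^\top}
\newcommand{\m}{_{\rm m}}
\newcommand{\p}{_{\perp}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\linspan}{span}

\allowdisplaybreaks

\title{\LARGE \bf A Short Proof of Stability, Linear Convergence, and Robustness of the Wang-Elia Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Bin, Notarnicola, and Parisini, which states that the Wang-Elia algorithm for distributed optimization is exponentially input-to-state stable. Merging the two states of each agent into one complex number turns the algorithm into a distributed gradient method whose mixing matrix contracts disagreement in the Euclidean norm. The theorem then follows from two triangle inequalities and an induction. All constants are explicit, and the gain from zero-average perturbations, previously bounded by $O(\gamma^{-1/2})$, is shown to be bounded uniformly in the stepsize $\gamma$.
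\end{abstract}

\section{Introduction}

\subsection{Problem Overview and Literature Review}
Let $N$ agents sit at the nodes of a connected undirected graph, and let agent $i$ hold a private cost $f_i:\R\to\R$. Talking only to their neighbors, the agents must agree on a solution of
\begin{equation}\label{d.problem}
\min_{\theta\in\R} f(\theta),\qquad f:=\frac1N\sum_{i=1}^N f_i .
\end{equation}
With a constant stepsize, the distributed gradient method~\cite{nedic} in general reaches only a neighborhood of the solution~\cite{yuan}. Gradient Tracking (see, e.g.,~\cite{quli}) removes this bias, but it has to be initialized correctly. The proportional-integral algorithm of Wang and Elia~\cite{wang} removes it from every initial condition.

Bin, Notarnicola, and Parisini~\cite{bnp} showed that the discrete-time Wang-Elia algorithm is exponentially \emph{input-to-state stable (ISS)} relative to its set of equilibria, provided that the gradients are Lipschitz and $f$ is strongly convex. They build a quadratic Lyapunov function for the average of the estimates, obtain another for the deviations from the average by solving a matrix Lyapunov equation, and add the two. Controlling the cross terms takes six applications of Young's inequality, sixteen auxiliary constants, and eight upper bounds on the stepsize.

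We know of no other proof of this theorem, although several results are close to it. Gharesifard and Cort\'es~\cite{gharesifard} prove convergence of the continuous-time algorithm for convex local costs, and contractivity of related flows is studied in~\cite{gokhale}. Chakrabarti and Baranwal~\cite{chakrabarti} prove linear convergence in discrete time under a restricted secant inequality. They do not consider perturbations, and they need a small discretization step, which also scales down the communication weights. Alghunaim and Yuan~\cite[Lem.~1]{alghunaim} analyze a family of primal-dual methods by diagonalizing the network matrix and then applying a further similarity that makes the disagreement dynamics contractive. In~\cite{carnevale}, ISS of an ADMM-based method is derived from a converse Lyapunov theorem.

\subsection{Contribution}
We prove \cite[Thm.~1]{bnp} from scratch, under its original hypotheses. The proof rests on one substitution: the estimate $x_i$ and the integral state $z_i$ of each agent are merged into $x_i+\omega z_i$, where $\omega$ is a primitive sixth root of unity. The substitution is the same for every graph, and it makes the linear part of the algorithm a normal matrix. We can therefore bound Euclidean norms directly and never square the dynamics. There is no Lyapunov equation to solve, there are no cross terms to absorb, and one condition on the stepsize suffices. The argument also improves one of the gains of~\cite{bnp}, and an example shows that the new gains have the right order.

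The other ingredients are known. The splitting into average and dispersion is the one used in~\cite{bnp}. Treating the average as an inexact gradient step and working with unsquared norms follows~\cite{quli}. Combining two subsystems through a weighted maximum is a standard small-gain device~\cite{jiang}. The number $\omega$ appears, up to sign, in the eigenvalue computation of \cite[Lem.~5.1]{gharesifard}, and quadratic forms coupling $x$ and $z$ are used in~\cite{gharesifard,chakrabarti}. What we believe to be new is the complex form of the nonlinear iteration and the proof it leads to.

\subsection{Notation}
We keep to the notation of~\cite{bnp} where possible. The Euclidean norm of a real or complex vector is $|\cdot|$, the distance to a set $\cA$ is $|\cdot|_\cA$, and $\sigma(M)$ is the spectrum of $M$. A sequence $s$ has value $s^t$ at time $t\in\N$ and successor $s^+$. We write $|s|_t:=\max_{0\le k\le t}|s^k|$, with $|s|_{-1}:=0$. With $\one:=(1,\dots,1)$, the \emph{average} and the \emph{dispersion} of $\chi\in\CC^N$ are
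\[
\chi\m:=\one\T\chi/N,\qquad \chi\p:=\chi-\one\chi\m ,
\]
so that $|\chi|^2=N|\chi\m|^2+|\chi\p|^2$. In~\cite{bnp}, $\chi\p$ is expressed in an orthonormal basis of $\one^\perp$, which changes none of the norms below.

\section{The Wang-Elia Algorithm}

\subsection{The Perturbed Algorithm}
Stack the agents' states into $x,z\in\R^N$, and let $\Phi(x):=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$. With stepsize $\gamma>0$ and perturbations $w,\nu:\N\to\R^N$, the algorithm is
\begin{subequations}\label{s.xz}
\begin{align}
x^+&=(I-K)x-Kz-\gamma\Phi(x)+w,\label{s.x}\\
z^+&=z+Kx+\nu,\label{s.z}
\end{align}
\end{subequations}
started from any $(x^0,z^0)\in\R^{2N}$. Here $K\in\R^{N\times N}$ is a weighted Laplacian of the graph, of which we use only the properties
\begin{equation}\label{e.K}
K=K\T,\quad \ker K=\linspan\one,\quad \sigma(K)\subset[0,1).
\end{equation}
In particular, $K$ has range $\one^\perp$, and $K\chi=K\chi\p=(K\chi)\p$. By~\eqref{e.K}, we can fix $\delta\in(0,1/4]$ such that
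\begin{equation}\label{d.delta}
\lambda(1-\lambda)\ge\delta\qquad\text{for all }\lambda\in\sigma(K)\setminus\{0\}.
\end{equation}

\subsection{Standing Assumptions}
The hypotheses are those of~\cite{bnp}, with their constants named.

\smallskip
\begin{assumption}\label{ass.Lip}\itshape
The costs $f_i$ are differentiable, and their gradients have a common Lipschitz constant $\ell$.
\end{assumption}
\begin{assumption}\label{ass.conv}\itshape
The average cost $f$ is strongly convex with modulus $c>0$.
\end{assumption}
\smallskip

The individual costs need not be convex. The maps $\Phi$ and $\nabla f$ are $\ell$-Lipschitz, so $\kappa:=\ell/c\ge1$. Problem~\eqref{d.problem} has a unique solution $\theta\sr$, which is the only zero of $\nabla f$.

\subsection{The Optimal Steady-State Locus}
Let $\cA\sr$ be the set of equilibria of~\eqref{s.xz} with $w=\nu=0$.

\smallskip
\begin{lemma}\label{lem.eq}\itshape
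Under \eqref{e.K} and Assumptions~\ref{ass.Lip} and~\ref{ass.conv}, there is $z\sr\in\R^N$ such that $\cA\sr=\{\one\theta\sr\}\times(z\sr+\linspan\one)$.
\end{lemma}
\smallskip

\begin{IEEEproof}
The equilibrium conditions are $Kx=0$ and $Kz=-\gamma\Phi(x)$. The first means that $x=\one\theta$ for some $\theta$. The second is then solvable exactly when $\Phi(\one\theta)\m=\nabla f(\theta)$ vanishes, that is, when $\theta=\theta\sr$. Its solutions form a translate of $\ker K$.
\end{IEEEproof}

\subsection{Main Result and Discussion}
Following~\cite{bnp}, we call $\nu$ \emph{integral-average bounded} when the partial sums $\sum_{k<t}\nu\m^k$ are bounded. The next statement is \cite[Thm.~1]{bnp}, with values given for the constants whose existence is asserted there.

\smallskip
\begin{theorem}\label{thm.main}\itshape
Assume \eqref{e.K} and Assumptions~\ref{ass.Lip} and~\ref{ass.conv}. Let $0<\gamma<\gamma\sr:=\delta/(18\kappa\ell)$, and set
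\[
\alpha:=6\kappa,\quad \mu_\gamma:=1-\frac{\gamma c}{2},\quad \rho_\gamma:=\frac{3\sqrt N}{\gamma c},\quad \tau_\gamma:=\frac{24\kappa}{\delta}.
\]
Then $\mu_\gamma\in(0,1)$ and, along every solution of~\eqref{s.xz} and at every $t\in\N$,
\begin{equation}\label{e.iss}
\begin{aligned}
|(x^t,z^t)|_{\cA\sr}\le{}&\alpha\mu_\gamma^t|(x^0,z^0)|_{\cA\sr}+\rho_\gamma|w\m|_{t-1}\\
&+\tau_\gamma|(w\p,\nu\p)|_{t-1}.
\end{aligned}
\end{equation}
Bounded perturbations give bounded $x$ and $z\p$. The remaining component $z\m$ is bounded exactly when $\nu$ is integral-average bounded. For bounded perturbations, this condition is thus equivalent to boundedness of $(x,z)$.
\end{theorem}
\smallskip

The proof is given in Section~\ref{sec.analysis}. Without perturbations, \eqref{e.iss} says that $\cA\sr$ is globally exponentially stable, so all estimates converge linearly to $\theta\sr$.

The quantitative remarks that accompany the theorem in~\cite{bnp} are recovered as well. In our notation, they give the rate $\sqrt{1-\gamma c/2}$ and the orders $\rho_\gamma=O(\gamma^{-1})$ and $\tau_\gamma=O(\gamma^{-1/2})$. Here the rate is the square of that one, $\rho_\gamma$ has the same order, and $\tau_\gamma$ does not depend on $\gamma$. The effect of zero-average perturbations therefore stays bounded as $\gamma\to0$. The constant $\alpha$ is independent of $\gamma$ in both proofs. It depends on the network in~\cite{bnp}, and on the condition number $\kappa$ here.

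\section{Connections with the Distributed Gradient Method}\label{sec.complex}
Let $\omega:=(1+\mathrm i\sqrt3)/2$, so that $\omega+\bar\omega=\omega\bar\omega=1$, and define
\[
y:=x+\omega z\in\CC^N .
\]
Add $\omega$ times \eqref{s.z} to \eqref{s.x}. The terms containing $K$ sum to $-K\big((1-\omega)x+z\big)=-\bar\omega Ky$. Hence
\begin{equation}\label{s.y}
y^+=(I-\bar\omega K)y-\gamma\Phi(x)+w+\omega\nu .
\end{equation}
This identity is all that the proof needs from the present section.

Equation~\eqref{s.y} has the form of the distributed gradient method $x^+=(I-K)x-\gamma\Phi(x)$, with the Laplacian rotated by $60^\circ$ in the complex plane. The rotation explains why the bias disappears. At an equilibrium of the real method, $Kx=-\gamma\Phi(x)$, so nonzero local gradients force the estimates to disagree. At an equilibrium of~\eqref{s.y}, $Ky=-\gamma\omega\Phi(x)$. The agents still disagree, but only in the direction $\omega$, which leaves the estimates $x$ untouched.

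Equation~\eqref{s.y} also corrects a step in \cite[Sec.~IV-C]{bnp} (arXiv version). There, the eigenvectors of the linear dispersion dynamics are treated as real, and the spectrum is concluded to lie in $(0,1)$. The eigenvalues are in fact $1-\bar\omega\lambda$ and their conjugates, for $\lambda\in\sigma(K)\setminus\{0\}$, and none is real. By~\eqref{e.modulus} below they do lie in the open unit disk, which is all that the rest of that proof requires.

\section{Stability Analysis}\label{sec.analysis}
We now prove Theorem~\ref{thm.main}. We introduce two error variables, bound each after one step, and iterate.

\subsection{The Error Variables}
For real vectors $p$ and $q$, the quantity $|p+\omega q|^2=|p|^2+p\T q+|q|^2$ lies between $\frac12|(p,q)|^2$ and $\frac32|(p,q)|^2$. Rounding the constants,
\begin{equation}\label{e.norms}
\tfrac23|(p,q)|\le|p+\omega q|\le\tfrac43|(p,q)| .
\end{equation}
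Define
\begin{gather*}
\xi:=\sqrt N(x\m-\theta\sr),\qquad u:=x\p+\omega(z-z\sr)\p,\\
V:=\max\{|\xi|,\,3\kappa|u|\}.
\end{gather*}
By Lemma~\ref{lem.eq}, the distance $d:=|(x,z)|_{\cA\sr}$ satisfies
\begin{equation}\label{e.dist}
d^2=|\xi|^2+|(x\p,(z-z\sr)\p)|^2 .
\end{equation}
By~\eqref{e.norms}, the last norm lies between $\frac34|u|$ and $\frac32|u|\le V/(2\kappa)$. Since $\kappa\ge1$, it follows that
\begin{equation}\label{e.V}
|x\p|\le\frac{V}{2\kappa},\qquad |x-\one\theta\sr|\le d\le\frac32V,\qquad V\le4\kappa d .
\end{equation}

\subsection{The ``Average'' Subsystem $\xi$}
For every $\theta$, we have $\nabla f(\theta)=h\,(\theta-\theta\sr)$ with some $h\in[c,\ell]$. As $\gamma\ell<1$, this gives
\begin{equation}\label{e.gradient}
|\theta-\gamma\nabla f(\theta)-\theta\sr|\le(1-\gamma c)|\theta-\theta\sr| .
\end{equation}
Averaging~\eqref{s.x} and using $\Phi(\one x\m)\m=\nabla f(x\m)$, we get
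\[
x\m^+=x\m-\gamma\nabla f(x\m)-\gamma\big(\Phi(x)-\Phi(\one x\m)\big)\m+w\m .
\]
Subtract $\theta\sr$, multiply by $\sqrt N$, and recall that $\sqrt N|\chi\m|\le|\chi|$. The triangle inequality, \eqref{e.gradient}, and \eqref{e.V} yield
\begin{equation}\label{e.average}
\begin{aligned}
|\xi^+|&\le(1-\gamma c)|\xi|+\gamma\ell|x\p|+\sqrt N|w\m|\\
&\le(1-\gamma c/2)V+\sqrt N|w\m| .
\end{aligned}
\end{equation}

\subsection{The ``Dispersion'' Subsystem $u$}
Subtract from~\eqref{s.y} the same identity at the equilibrium $(\one\theta\sr,z\sr)$, and take dispersions:
\[
u^+=(I-\bar\omega K)u-\gamma\big(\Phi(x)-\Phi(\one\theta\sr)\big)\p+w\p+\omega\nu\p .
\]
The vector $u$ is orthogonal to $\one$, so it is a complex combination of orthonormal eigenvectors of $K$ with eigenvalues $\lambda\ne0$. For each of them, \eqref{d.delta} gives
\begin{equation}\label{e.modulus}
|1-\bar\omega\lambda|^2=1-\lambda+\lambda^2\le1-\delta\le(1-\delta/2)^2 .
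\end{equation}
Thus $|(I-\bar\omega K)u|\le(1-\delta/2)|u|$. By the triangle inequality and~\eqref{e.norms},
\[
|u^+|\le(1-\delta/2)|u|+\gamma\ell|x-\one\theta\sr|+\tfrac43|(w\p,\nu\p)| .
\]
Multiply by $3\kappa$. By~\eqref{e.V}, the middle term becomes at most $\frac92\kappa\gamma\ell V$, which is at most $\frac\delta4V$ because $\gamma<\gamma\sr$. Therefore
\begin{equation}\label{e.dispersion}
3\kappa|u^+|\le(1-\delta/4)V+4\kappa|(w\p,\nu\p)| .
\end{equation}

\subsection{The Interconnection Between $\xi$ and $u$}
Fix $t\in\N$, and let
\[
D:=\frac{2\sqrt N}{\gamma c}|w\m|_{t-1}+\frac{16\kappa}{\delta}|(w\p,\nu\p)|_{t-1}.
\]
At each time $k<t$, inequalities \eqref{e.average} and \eqref{e.dispersion} show that
\[
V^{k+1}\le(1-\varepsilon)V^k+\varepsilon D\quad\text{for some }\varepsilon\in\{\gamma c/2,\ \delta/4\}.
\]
Since $\gamma c\le\gamma\ell<\delta/18$, both values satisfy $0<1-\varepsilon\le\mu_\gamma<1$. Hence $V^k\le\mu_\gamma^kV^0+D$ implies $V^{k+1}\le\mu_\gamma^{k+1}V^0+D$. By induction and~\eqref{e.V},
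\[
d^t\le\tfrac32V^t\le\tfrac32\big(\mu_\gamma^tV^0+D\big)\le6\kappa\mu_\gamma^t\,d^0+\tfrac32D ,
\]
which is~\eqref{e.iss}.

If $w$ and $\nu$ are bounded, so is $d$, and by~\eqref{e.dist} so are $x$ and $z\p$. Averaging~\eqref{s.z} gives $z\m^t=z\m^0+\sum_{k<t}\nu\m^k$, from which the remaining claims follow.\hfill$\blacksquare$

\smallskip
The same proof, with the same constants, covers $\theta\in\R^n$ once $K$ is replaced by $K\otimes I_n$. Indeed, $n=1$ was used only to justify~\eqref{e.gradient}. That inequality holds for every $c$-strongly convex $f:\R^n\to\R$ with $\ell$-Lipschitz gradient and minimizer $\theta\sr$, whenever $0<\gamma\le1/\ell$ (see, e.g., \cite[Lem.~10]{quli}).

\section{Illustrative Example}
Two agents suffice to show that, in general, the gains of Theorem~\ref{thm.main} can be improved only by numerical factors. Given $0<c\le\ell$ and $\lambda\in(0,1/2]$, let
\[
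f_1(\theta)=\frac\ell2\theta^2,\quad f_2(\theta)=\frac{2c-\ell}{2}\theta^2,\quad K=\frac\lambda2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
The hypotheses hold with $\theta\sr=0$ and $\delta=\lambda(1-\lambda)\ge\lambda/2$.

Take any $x\in\R^2$, choose $z$ such that $K(x+z)=-\gamma\Phi(x)\p$, and apply the constant perturbations $w=\gamma\one\Phi(x)\m$ and $\nu=-Kx$. Then $(x,z)$ is a constant solution of~\eqref{s.xz}. Letting $t\to\infty$, we see that any constants for which~\eqref{e.iss} holds with $\mu_\gamma<1$ must satisfy
\[
|x|\le\rho_\gamma\,\gamma|\Phi(x)\m|+\tau_\gamma|Kx| .
\]
For $x=(1,1)$, we have $\Phi(x)\m=c$ and $Kx=0$. For $x=(\ell-2c,\ell)$, we have $\Phi(x)\m=0$, $|Kx|=\sqrt2\lambda c$, and $|x|\ge\ell$. These two choices give
\[
\rho_\gamma\ge\frac{\sqrt2}{\gamma c},\qquad \tau_\gamma\ge\frac{\kappa}{\sqrt2\,\lambda}\ge\frac{\kappa}{2\sqrt2\,\delta}.
\]
Moreover, when $\ell=c$, the unperturbed solution from $(\one,0)$ has $x^t=(1-\gamma c)^t\one$, which forces $\mu_\gamma\ge1-\gamma c$. We make no claim of sharpness for $\alpha$ or $\gamma\sr$.

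\section{Conclusions}
In the variable $x+\omega z$, the Wang-Elia algorithm is a distributed gradient method with a rotated Laplacian. The stability of its network part reduces to the identity $|1-\bar\omega\lambda|^2=1-\lambda(1-\lambda)$, and the ISS theorem of~\cite{bnp} follows from two one-step bounds. The same bounds show that the sensitivity to zero-average perturbations remains bounded as the stepsize tends to zero.

\begin{thebibliography}{99}

\bibitem{nedic}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, pp.~48--61, 2009.

\bibitem{yuan}
K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, no.~3, pp.~1835--1854, 2016.

\bibitem{quli}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp.~1245--1260, 2018. arXiv:1605.07112.

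\bibitem{wang}
J.~Wang and N.~Elia, ``Control approach to distributed optimization,'' in \emph{Proc. 48th Allerton Conf. Commun. Control Comput.}, 2010, pp.~557--561.

\bibitem{bnp}
M.~Bin, I.~Notarnicola, and T.~Parisini, ``Stability, linear convergence, and robustness of the Wang-Elia algorithm for distributed consensus optimization,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022, pp.~1610--1615. arXiv:2204.10030.

\bibitem{gharesifard}
B.~Gharesifard and J.~Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~3, pp.~781--786, 2014. arXiv:1204.0304.

\bibitem{gokhale}
A.~Gokhale, A.~Davydov, and F.~Bullo, ``Contractivity of distributed optimization and Nash seeking dynamics,'' arXiv:2309.05873, 2023.

\bibitem{chakrabarti}
K.~Chakrabarti and M.~Baranwal, ``On linear convergence of PI consensus algorithm under the restricted secant inequality,'' arXiv:2310.00419, 2023.

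\bibitem{alghunaim}
S.~A. Alghunaim and K.~Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' arXiv:2110.09993, 2021.

\bibitem{carnevale}
G.~Carnevale, N.~Bastianello, G.~Notarstefano, and R.~Carli, ``ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks,'' arXiv:2309.14142, 2023.

\bibitem{jiang}
Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang, ``A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems,'' \emph{Automatica}, vol.~32, no.~8, pp.~1211--1215, 1996.

\end{thebibliography}

\end{document}
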